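# Quasi-Monte Carlo methods for linear and mixed-integer two-stage stochastic programs without low effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive deterministic Quasi-Monte Carlo error estimates for two-stage stochastic programs that need no weights, no geometric condition and no assumption on the effective dimension. Suppose that the recourse matrix is fixed and has $\bar m$ columns, that the second-stage value is finite everywhere, and that the other second-stage data are affine in $d$ independent variables with finite eighth moments. Then the integrand lies between two functions whose ANOVA terms vanish beyond order $O(\varepsilon^{-4}\log^9(\bar md/\eta))$. Up to $\eta$ times a growth constant, their means are bounded by the objectives of two models whose random deviations are rescaled by factors $(1-\varepsilon)^{\pm1}$. For fixed $\varepsilon$, quasi-polynomially many Sobol' or lattice points therefore satisfy these bounds for all such programs and all decisions at once.

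For normal data we extend the estimate, with an additional error term, to mixed-integer recourse that has fixed costs and is finite for each integer choice. With a safety margin, it also extends to chance constraints on mixed-integer linear systems. For $p$ binary variables the logarithm of the number of points is polynomial in $p$, $\log(\bar md/\eta)$ and $1/\varepsilon$. For binary digital nets in high dimension more than $2^p$ points are necessary.

## 1 Introduction

We study the two-stage program
$$
\min\{\langle c,x\rangle+\mathbb E\,\Phi(q(\xi),h(\xi)-T(\xi)x):x\in X\},\qquad
\Phi(u,t)=\inf\{\langle u,y\rangle:Wy=t,\ y\ge0\}, \tag{1}
$$
and its mixed-integer counterpart. The matrix $W$ has $\bar m$ columns, and $q,h,T$ are affine functions of a random vector $\xi\in\mathbb R^d$ with distribution $P$. A scenario method replaces $P$ by a measure $P_n$ with $n$ atoms.

Heitsch, Leövey and Römisch [6] asked when Quasi-Monte Carlo (QMC) scenarios can be justified for large $d$. They proved that, under a geometric condition, the low-order ANOVA terms of the integrand are smooth. Leövey and Römisch [10] treated mixed-integer recourse in the same way. Both analyses assume that the remaining terms have small variance, that is, that the effective superposition dimension is low. This leaves open which programs have that property. Moreover, a function of small variance can have a large quadrature error on a given point set. Convexity and Lipschitz continuity do not close this gap, since on their own they require exponentially many points (Example 7.1).

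We show that the description of the integrand by a linear program does close it, when accuracy is measured against a small rescaling of the random deviations. Put $\rho=1-\varepsilon$ and
$$
F_\alpha(x)=\langle c,x\rangle+\mathbb E\,\Phi(q(\xi/\alpha),h(\alpha\xi)-T(\alpha\xi)x),
$$
where $\xi$ is centered. Thus $F_1$ is the objective of (1). Our results are the following.

* **Linear recourse** (Theorem 4.2). Let the components of $\xi$ be independent with finite eighth moments, and let the second stage be finite everywhere. Then the integrand is enclosed between two functions of polylogarithmic superposition dimension whose means lie essentially in $[F_\rho(x),F_{1/\rho}(x)]$.
* **Mixed-integer recourse** (Theorem 5.1). For normal data and fixed costs, a corresponding estimate of the expectation holds for the nonconvex minimum of $N$ finite linear programs. There is an additional error $4L\sqrt{\varepsilon\log N}$, where $L$ is a Lipschitz constant.
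* **QMC estimates** (Theorem 6.1). One set of Sobol' or lattice points with $\log n=O(\varepsilon^{-4}\log^{10}(N\bar md/(\varepsilon\eta)))$ serves all these models, whatever the first-stage dimension. For normal data it also serves chance constraints, up to a safety margin.
* **Necessity** (Section 7). The order has to grow at least like $\log\bar m$ and like $1/\varepsilon$, and for binary digital nets $\log n$ has to grow like $\log N$.

These are worst-case guarantees. They do not show that QMC is faster than Monte Carlo, and the exponents are too large to prescribe practical sample sizes.

Several ideas come from elsewhere. Enclosure by low-order functions is the sandwiching method of Bazzi [2], used on product spaces in [5]. Deterministic results for a maximum of few linear forms [11] and for polytopes with few facets [15] depend on the number of pieces, which here may be exponential in $\bar m$. We use primal and dual decision rules as in [8], and the factorization of the duality gap as in [18]. Approximation of nonnegative functions by low-degree squares appears in [9].

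The closest earlier results are the recent lower bounds for extended formulations in [7, 19], which combine noise on the Boolean cube with low degree or bounded independence. For uniform random signs and fixed costs, Theorem 4.2 is close in content to the contrapositive of such bounds, and we claim no priority for that case. The new elements here are arbitrary marginals, random costs, integer recourse and the resulting QMC estimates. No result of [7, 19] is used.

Throughout, $\varepsilon\in(0,\frac12]$, $\eta\in(0,\frac13]$ and $\rho=1-\varepsilon$. The Euclidean norm is $|\cdot|$, and $C$ denotes absolute constants that may change from line to line. Expectations and norms $\|\cdot\|_p$ refer to $P$ unless another measure is indicated.

## 2 Quasi-Monte Carlo methods

We assume

**(A1)** The components of $\xi$ are independent and centered, and $\mathbb E\xi_j^8\le105$.

The constant is that of the standard normal law. Any finite eighth moments can be reduced to it by rescaling the affine data. Correlated normal vectors are covered by any factorization of the covariance matrix.

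A function has *order $k$* if it is a sum of integrable functions of at most $k$ variables each. We call a probability measure $Q$ *$k$-wise independent* if $Q\ll P$ and its marginals of dimension at most $k$ are those of $P$. Then $\mathbb E_Qp=\mathbb Ep$ for every $p$ of order $k$.

For points $\omega^1,\dots,\omega^n\in[0,1)^d$, let $D_k^*$ be the largest star discrepancy of a projection onto at most $k$ coordinates. The estimate
$$
D_k^*\le (Cd^2\log n)^k/n \tag{2}
$$
holds for two classical constructions.

* **The first $n=2^\ell$ Sobol' points**, also after digital shifting or scrambling. Each such projection is a net whose quality parameter satisfies $2^t\le(Cd^2)^k$, and its star discrepancy is at most $2^t(\ell+1)^k/n$. See [13, Chapter 4] and [16].
* **Rank-one lattices** with $n$ prime, a suitable generator and any shift. Sum the averaged bounds of [13, Theorems 5.6 and 5.10] over the projections. A shift costs at most a factor $2^k$.

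Let $\varphi_j^{-1}$ be the quantile function of $\xi_j$. Divide $[0,1)$ into an even number $\kappa$ of equal intervals, and let $[t]$ be the midpoint of the interval containing $t$. The measure $P_n$ gives mass $1/n$ to each scenario
$$
\xi^i=\big(\varphi_j^{-1}([\omega^i_j])\big)_{j=1}^d .
$$

**Proposition 2.1.** *Assume (A1). There is a choice of $\kappa\le(Cd/\eta)^4$ with the following property. If $D_k^*\le(\eta/d)^{Ck}$, then some $k$-wise independent $Q$ satisfies $|\mathbb E_{P_n}f-\mathbb E_Qf|\le\eta L$ for all $f$ and $L$ with*
$$
|f(a)-f(b)|\le L(1+|a|+|b|)\,|a-b|\qquad(a,b\in\mathbb R^d). \tag{3}
$$

*Proof.* We correct the low-order marginals, as in [1]. Let $\mu$ be the density on $[0,1]^d$ obtained by spreading the mass of each point uniformly over its grid cube. Its marginal densities of dimension at most $k$ differ from $1$ by at most $(2\kappa)^kD_k^*$. Hence the sum $\mu^{(k)}$ of its ANOVA terms of orders $1,\dots,k$ satisfies
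$$|\mu^{(k)}|\le(4d\kappa)^kD_k^*\le\vartheta:=\eta/(Cd).$$
Therefore $\mu'=(\mu+\vartheta-\mu^{(k)})/(1+\vartheta)$ is a probability density with uniform $k$-dimensional marginals. It satisfies $\mu\le2\mu'$ and $|\mu-\mu'|\le\vartheta(\mu'+2)$. Let $Q$ be its image under the quantile map $\varphi^{-1}$.

We may assume $f(0)=0$, so that $|f(a)|\le2L(1+|a|^2)$. Replacing $\mu'$ by $\mu$ then changes the integral of $f\circ\varphi^{-1}$ by at most $C\vartheta Ld$.

It remains to pass to midpoints. By (A1), $|\varphi_j^{-1}(t)|\le C\min(t,1-t)^{-1/4}$. Use this bound on the two outer intervals, and monotonicity on the others. This gives
$$\int_0^1|\varphi_j^{-1}(t)-\varphi_j^{-1}([t])|^2dt\le C\kappa^{-1/2}.$$
By (3), $\mu\le2\mu'$ and the Cauchy–Schwarz inequality, the passage to midpoints costs at most $CLd\kappa^{-1/4}$. For suitable constants each of the two errors is at most $\eta L/2$. ∎

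## 3 ANOVA decomposition of nonnegative functions

In this section $P$ is any product measure. Let $D=\{1,\dots,d\}$, let $P_u$ denote integration over the variables in $u\subseteq D$, and let $g=\sum_ug_u$ be the ANOVA decomposition. We write $\mathcal A_K$ for the functions in $L_2$ with $g_u=0$ for $|u|>K$, and $\Pi_K$ for the orthogonal projection onto $\mathcal A_K$.

Let $H\subseteq D$ contain each index independently with probability $\varepsilon$, and define
$$
R_\rho g=\mathbb E_HP_Hg=\sum_u\rho^{|u|}g_u .
$$
If $P$ is standard normal, we also use the Mehler operator
$$M_\rho g(\xi)=\mathbb E_Z\,g(\rho\xi+\sqrt{1-\rho^2}\,Z),$$
with $Z$ standard normal. It multiplies Hermite polynomials of degree $l$ by $\rho^l$.

Truncating $R_\rho g$ gives a good low-order approximation, but destroys nonnegativity. To preserve it we approximate $\sqrt{R_\rho g}$ instead. The first lemma controls the differences of this square root. For a set function $S$ and disjoint $B,I\subseteq D$, put
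$$\Delta_IS(B)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}S(B\cup J).$$

**Lemma 3.1.** *Let $\Lambda\ge2$ and $G:2^D\to[e^{-\Lambda},1]$. Put $U(B)=\mathbb E_HG(H\cup B)$, $S=\sqrt U$ and $\beta=e\sqrt\Lambda/\varepsilon$. Then for every $j\ge1$*
$$\sum_{|I|=j}(\Delta_IS(\emptyset))^2\le(9j\beta)^{2j}.$$

*Proof.* All sums run over sets disjoint from the base set $B$.

*Step 1: differences of $U$.* We have
$$\Delta_JU(B)=\mathbb E_H\Big[G(H\cup B)\prod_{i\in J}(\varepsilon^{-1}1_{i\in H}-1)\Big].$$
This is $((1-\varepsilon)/\varepsilon)^{|J|/2}$ times the coefficient $\hat G(J)$ of $G(\cdot\cup B)$ in the orthonormal product basis. The hypercontractive inequality for $\varepsilon$-biased bits [14, Chapter 10] gives
$$
\sum_J(\varepsilon/\Lambda)^{|J|}\hat G(J)^2\le\|G(\cdot\cup B)\|_{1+1/\Lambda}^2\le U(B)^{2\Lambda/(\Lambda+1)}\le e^2U(B)^2 .
$$
Consequently
$$
\sum_{|J|=l}(\Delta_JU(B))^2\le\beta^{2l}U(B)^2\qquad(l\ge1). \tag{4}
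$$

*Step 2: flat pairs.* Call $(B,I)$ *flat* if the values $U(B\cup J)$, $J\subseteq I$, are within a factor $4$ of each other. In that case $(B,J)$ and $(B\cup J,I\setminus J)$ are flat too. Let $a_i\ge0$ be the least number such that, for all $B$,
$$\sum_{|I|=i,\ (B,I)\text{ flat}}(\Delta_IS(B))^2\le i!\,a_i^2\,U(B).$$
The Leibniz rule for $U=S^2$ reads
$$
(S(B)+S(B\cup I))\,\Delta_IS(B)=\Delta_IU(B)-\sum_{\emptyset\ne J\subsetneq I}\Delta_JS(B)\,\Delta_{I\setminus J}S(B\cup J).
$$
Consider the part of the last sum with $|J|=l$. By the Cauchy–Schwarz inequality, its square summed over flat $I$ of size $i$ is at most
$$
\binom il\cdot l!\,a_l^2U(B)\cdot(i-l)!\,a_{i-l}^2\cdot4U(B)=4\,i!\,a_l^2a_{i-l}^2U(B)^2 .
$$
Since $S(B)+S(B\cup I)\ge\sqrt{U(B)}$, the triangle inequality and (4) give
$$a_i\le\beta^i+2\sum_{l=1}^{i-1}a_la_{i-l}.$$
The partial sums $A_i=\sum_{l=1}^ia_l(9\beta)^{-l}$ thus satisfy $A_i\le\frac18+2A_{i-1}^2$. By induction $A_i\le\frac14$, and so $a_i\le(9\beta)^i/4$.

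*Step 3: all pairs.* Call a nonempty set $J$ *large at $B$* if $|\Delta_JU(B)|>(3j)^{-|J|}U(B)$. By (4), at most $(3j\beta)^{2l}$ sets of size $l$ are large at $B$.

Suppose $|I|\le j$ and $I$ has no large subset. From $U(B\cup J)=\sum_{J'\subseteq J}\Delta_{J'}U(B)$ we get $|U(B\cup J)/U(B)-1|\le e^{1/3}-1<0.4$ for all $J\subseteq I$. Hence $(B,I)$ is flat.

If $(B,I)$ is not flat, choose a large $J\subseteq I$ and use
$$(\Delta_IS(B))^2\le2^{|J|}\sum_{J'\subseteq J}(\Delta_{I\setminus J}S(B\cup J'))^2 .$$
For $b_i=\max_B\sum_{|I|=i}(\Delta_IS(B))^2$ we obtain $b_0\le1$ and
$$
b_i\le\tfrac1{16}(9j\beta)^{2i}+\sum_{l=1}^i(6j\beta)^{2l}b_{i-l}\qquad(1\le i\le j).
$$
Since $\frac1{16}+\sum_{l\ge1}(\frac49)^l<1$, induction gives $b_i\le(9j\beta)^{2i}$. ∎

As the approximation will be squared, we need it in $L_4$. The next lemma follows the complex-analytic method of [12, 4]. Write $E_tg=\sum_ue^{-t|u|}g_u$, also for complex $t$.

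**Lemma 3.2.** *For $g\in L_4$ and $0<\tau\le1$, the $L_4$-distance of $E_\tau g$ from $\mathcal A_K\cap L_4$ is at most $e^{-K\tau^2/(4\pi)}\|g\|_4$.*

*Proof.* The operator $E_t$ is a contraction on $L_\infty$ for $t\ge0$, and on $L_2$ for $\operatorname{Re}t\ge0$. Apply Stein's interpolation theorem [17] to $\zeta\mapsto E_{r\exp(i\theta\zeta)}$ on $0\le\operatorname{Re}\zeta\le1$, where $r>0$ and $|\theta|\le\pi/2$. It shows that $E_t$ is a contraction on $L_4$ for $|\arg t|\le\pi/4$.

Let $\|g\|_4=1$. By duality it suffices to bound $\Psi(t)=\mathbb E[g^*E_tg]$ at $t=\tau$, where $\|g^*\|_{4/3}\le1$ and $g^*$ annihilates $\mathcal A_K\cap L_4$. The function $\Psi$ is a polynomial in $e^{-t}$ without terms of degree at most $K$, and $|\Psi|\le1$ on the sector.

The sector contains a full period of the line $\operatorname{Re}t=\pi$. The Schwarz lemma therefore gives $|\Psi|\le e^{-\pi K}$ on $\operatorname{Re}t=2\pi$. Hence $|\Psi(t)e^{Kt^2/(4\pi)}|\le1$ on the boundary of the triangle $\{|\arg t|\le\pi/4,\ \operatorname{Re}t\le2\pi\}$. The maximum principle gives the same bound at $t=\tau$. ∎

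**Theorem 3.3.** *Let $\delta\in(0,\frac13]$ and $K\ge C\varepsilon^{-4}\log^9(1/\delta)$. For every nonnegative $g\in L_4$ there is a nonnegative $p\in\mathcal A_K$ with*
$$\|R_\rho g-p\|_2\le\delta\|g\|_4 .$$
*If $P$ is standard normal, the same holds for $M_\rho$.*

*Proof.* First let $e^{-\Lambda}\le g\le1$ with an integer $\Lambda\ge2$, and put $s=\sqrt{R_\rho g}$. For each $\xi$ apply Lemma 3.1 to $G(H)=(P_Hg)(\xi)$. Then $S(J)=\sqrt{P_JR_\rho g}$, which does not depend on the variables in $J$.

The orthogonal projection $\prod_{i\in I}(\mathrm{Id}-P_i)$ therefore annihilates $S(J)$ for $\emptyset\ne J\subseteq I$. It maps $\Delta_IS(\emptyset)$ to $\pm\sum_{u\supseteq I}s_u$. Summing over $|I|=\Lambda$ gives
$$
\sum_u\binom{|u|}{\Lambda}\|s_u\|_2^2\le A^\Lambda,\qquad A=(9\Lambda\beta)^2 .
$$
Put $\tau=(4e^4\Lambda A)^{-1}$ and $r=(\mathrm{Id}-E_\tau)^\Lambda s$. We use $(1-e^{-t})^2\le t$ and $l^\Lambda\le\Lambda^\Lambda(\binom l\Lambda+1)$ to obtain
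$$\|r\|_2^2\le\tau^\Lambda\sum_u|u|^\Lambda\|s_u\|_2^2\le2(\tau\Lambda A)^\Lambda=2(4e^4)^{-\Lambda}.$$
Since $\|r\|_\infty\le2^\Lambda$, it follows that $\|r\|_4\le2^{1/4}e^{-\Lambda}$.

By the binomial formula, $s-r=E_\tau s'$ with $\|s'\|_\infty\le2^\Lambda$. Apply Lemma 3.2 with
$$K_0=\lceil8\pi\Lambda/\tau^2\rceil\le C\varepsilon^{-4}\Lambda^9.$$
It yields $\tilde s\in\mathcal A_{K_0}$ with $\|s-\tilde s\|_4\le3e^{-\Lambda}$. Then $p=\tilde s^2\in\mathcal A_{2K_0}$ satisfies
$$\|R_\rho g-p\|_2\le\|s-\tilde s\|_4\|s+\tilde s\|_4\le10e^{-\Lambda}.$$

If only $0\le g\le1$, replace $g$ by $\max(g,e^{-\Lambda})$. The error becomes $11e^{-\Lambda}$. If $g\ge0$ and $\|g\|_4=1$, then $\|(g-2/\delta)_+\|_2\le\delta/2$. Apply the bounded case, rescaled, to $\min(g,2/\delta)$ with $\Lambda=\lceil\log(44/\delta^2)\rceil$. This proves the first assertion.

In the normal case write $\xi_j=l^{-1/2}\sum_{i=1}^l\xi_{ji}$ with independent standard normal $\xi_{ji}$. Apply the first assertion, with $\delta/2$, in these $dl$ variables, and take conditional expectations given $\xi$. This preserves nonnegativity and order, and does not increase the error.

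The resulting operator multiplies the Hermite polynomial with multi-index $(\alpha_j)$ by $\prod_j\mathbb E(V/l)^{\alpha_j}$, where $V$ is binomial with parameters $l$ and $\rho$. It converges strongly on $L_2$ to $M_\rho$ as $l\to\infty$. Take $l$ large enough. ∎

## 4 Integrands of linear two-stage programs

We require relatively complete recourse and dual feasibility in the following form.

**(A2)** The value $\phi_x(a,b)=\Phi(q(a),h(b)-T(b)x)$ is finite for all $x\in X$ and $a,b\in\mathbb R^d$.

The function $\phi_x$ is concave in $a$ and convex in $b$. After deleting redundant rows, we can choose basic primal and dual solutions, and these are piecewise affine in $(a,b)$. In particular the growth constant
$$L(x)=\sup_{a,b}\frac{|\phi_x(a,b)|}{1+|a|^2+|b|^2}$$
is finite. In this section we fix $x$, omit it from the notation, and put $t(b)=h(b)-T(b)x$.

**Lemma 4.1.** *Assume (A1) and (A2), and let $\delta,K$ be as in Theorem 3.3. Let $R=R_\rho$, or $R=M_\rho$ if $P$ is standard normal. Let $y(\xi)$ be a basic primal solution for $\phi(\rho\xi,\xi/\rho)$, and $z(\xi)$ a basic dual solution for $\phi(\xi/\rho,\rho\xi)$. Then almost everywhere*
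$$
\langle\Pi_KRz,t\rangle-e^-\ \le\ \phi(\xi,\xi)\ \le\ \langle q,\Pi_KRy\rangle+e^+,
$$
*where $e^\pm\ge0$ have order $2K$ and $\mathbb Ee^\pm\le C\delta\bar md^2L$.*

*Proof.* We first bound duality gaps. Let $y'$ be primal optimal at $(a',b')$, and let $z'$ be dual optimal at $(a,b)$ with slack $s'=q(a)-W^\top z'\ge0$. We have $q(a)=2q(a')-q(2a'-a)$ and $t(b')=2t(b)-t(2b-b')$. Feasibility of $y'$ and $z'$ therefore gives
$$
\begin{aligned}
\langle y',s'\rangle&=\langle q(a),y'\rangle-\langle z',t(b')\rangle\\
&\le2\phi(a',b')-\phi(2a'-a,b')-2\phi(a,b)+\phi(a,2b-b').
\end{aligned} \tag{5}
$$

Let $z^0(\xi)$ be dual optimal at $(\xi,\xi)$, with slack $s^0(\xi)$. All summands of the inner product in (5) are nonnegative. Hence $y_i(\xi')s^0_i(\xi)\le CL(1+|\xi|^2+|\xi'|^2)$ for every $i$. Taking the $L_4$-norm in $\xi'$ yields
$$
s_i^0(\xi)\|y_i\|_4\le Lw(\xi),\qquad w(\xi)=C(d+|\xi|^2). \tag{6}
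$$

Put $\tilde y=\Pi_KRy$. The operator $\Pi_KR$ maps an affine function $g$ to $g(\rho\,\cdot)$, so $W\tilde y=t$. Consequently
$$\phi(\xi,\xi)=\langle z^0,t\rangle=\langle q,\tilde y\rangle-\langle s^0,\tilde y\rangle .$$
By Theorem 3.3, $\tilde y_i=p_i+\|y_i\|_4\,r_i$ with $p_i\ge0$, $r_i\in\mathcal A_K$ and $\|r_i\|_2\le\delta$. By (6),
$$
-\langle s^0,\tilde y\rangle\le L\sum_iw|r_i|\le\frac L2\sum_{i=1}^{\bar m}\big(\delta w^2+\delta^{-1}r_i^2\big)=:e^+ .
$$
This function has the stated order and mean.

For the lower bound put $s(\xi)=q(\xi/\rho)-W^\top z(\xi)\ge0$, $\tilde z=\Pi_KRz$ and $\tilde s=\Pi_KRs$. Then $\tilde s=q-W^\top\tilde z$. If $y^0(\xi)$ is primal optimal at $(\xi,\xi)$, we get
$$\phi(\xi,\xi)=\langle\tilde z,t\rangle+\langle\tilde s,y^0\rangle .$$
Inequality (5) gives $y_i^0(\xi)\|s_i\|_4\le Lw(\xi)$. Applying Theorem 3.3 to each $s_i$ produces $e^-$ in the same way. ∎

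Because of (6), the sizes of the primal and dual solutions never enter separately. No condition number of $W$ appears.

**Theorem 4.2.** *Assume (A1) and (A2), and let $k\ge C\varepsilon^{-4}\log^9(\bar md/\eta)$. For each $x\in X$, the integrand $f(x,\xi)=\langle c,x\rangle+\phi_x(\xi,\xi)$ lies almost everywhere between two functions $p^-\le p^+$ of order $k$ with*
$$F_\rho(x)-\eta L(x)\le\mathbb Ep^-\le\mathbb Ep^+\le F_{1/\rho}(x)+\eta L(x).$$
*In particular, $\mathbb E_Qf(x,\cdot)$ obeys these bounds for every $k$-wise independent $Q$.*

*Proof.* Use Lemma 4.1 with $\delta=\eta/(C\bar md^2)$ and add $\langle c,x\rangle$. Since $\Pi_KR_\rho$ is self-adjoint,
$$\mathbb E\langle q,\Pi_KR_\rho y\rangle=\mathbb E\langle q(\rho\xi),y(\xi)\rangle=\mathbb E\phi(\rho\xi,\xi/\rho).$$
Likewise $\mathbb E\langle\Pi_KR_\rho z,t\rangle=\mathbb E\phi(\xi/\rho,\rho\xi)$. ∎

The theorem does not bound the variance-normalized effective dimension. It replaces that hypothesis by a pointwise enclosure, which is what a deterministic rule requires.

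## 5 Integrands of mixed-integer two-stage programs

With integer recourse the integrand is not convex, and an average of optimal decisions is in general infeasible. We assume

**(A3)** $P$ is the standard normal distribution.

**(A4)** $f=\min_{\nu\le N}f_\nu$, where
$$f_\nu(\xi)=\min\{\langle q_\nu,y\rangle:W_\nu y=t_\nu(\xi),\ y\ge0\}.$$
Each $W_\nu$ has at most $\bar m$ columns, $t_\nu$ is affine, and $f_\nu$ is finite on $\mathbb R^d$ with Euclidean Lipschitz constant at most $L$.

For a fixed first-stage decision, this describes recourse with fixed costs and $N$ admissible integer vectors, each of which leaves a solvable linear program. With $p$ binary variables, $N\le2^p$. An additive constant in $f_\nu$ costs one extra column.

**Theorem 5.1.** *Assume (A3) and (A4), and let $k\ge C\varepsilon^{-4}\log^9(N\bar md/\eta)$. Then every $k$-wise independent $Q$ satisfies*
$$
\mathbb Ef(\rho\xi)-\Gamma\le\mathbb E_Qf\le\mathbb Ef(\xi/\rho)+\Gamma,\qquad\Gamma=L\big(4\sqrt{\varepsilon\log N}+\eta\big). \tag{7}
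$$

*Proof.* It suffices to prove (7) with $C\eta$ in place of $\eta$.

*Normalization.* Subtract a constant so that $f(0)=0$. Put $B=Ld/\eta$, and lower each $f_\nu$ with $f_\nu(0)>B$ by a constant until $f_\nu(0)=B$. This changes $f(\xi)$ by at most $(2L|\xi|-B)_+\le L^2|\xi|^2/B$. Each expectation in (7) therefore changes by at most $4\eta L$. We may thus assume $|f_\nu(\xi)|\le B+L|\xi|$.

Call a quantity *negligible* if it is at most $\delta L(N\bar md/\eta)^C$ in absolute value. We take $\delta$ to be a sufficiently high fixed power of $\eta/(N\bar md)$, so that all negligible terms together are at most $\eta L$. Choose $K$ by Theorem 3.3 for $\varepsilon/3$ and $\delta$, and let $k\ge2K+2$. Functions in $\mathcal A_{K+1}$ then have the same norm in $L_2(P)$ and $L_2(Q)$.

We shall use the standard bound
$$
\mathbb E\max_{\nu\le N}\langle\zeta_\nu,Z\rangle\le L\sqrt{2\log N}, \tag{8}
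$$
valid when $Z$ is standard normal and the vectors $\zeta_\nu$ are independent of $Z$ with $|\zeta_\nu|\le L$.

*Upper bound.* We smooth the integer decision and the continuous decisions separately. Put $\gamma=\rho^{1/3}$. Let $\nu(\xi)$ be the first index minimizing $f_\nu(\xi/\rho)$, and let $\chi_\nu$ be the indicator of $\{\nu(\xi)=\nu\}$. Define
$$w_\nu=\Pi_KM_\gamma\chi_\nu,\qquad g_\nu=f_\nu(\cdot/\gamma),\qquad G_\nu=\Pi_KM_\gamma g_\nu .$$
Then $\sum_\nu w_\nu=1$. Let $\bar w_\nu$ be $w_\nu$ clipped to $[0,1]$. Theorem 3.3, applied to $\chi_\nu$ and $1-\chi_\nu$, gives $\|w_\nu-\bar w_\nu\|_{L_2(Q)}\le2\delta$.

Lemma 4.1 with $\gamma$ in place of $\rho$ gives $f\le f_\nu\le G_\nu+e_\nu^+$, where $\mathbb E_Qe^+_\nu$ is negligible. Hence
$$\sum_\nu\bar w_\nu f\le\sum_\nu\bar w_\nu G_\nu+\sum_\nu e_\nu^+ .$$
Integrate against $Q$ and replace $\bar w_\nu$ by $w_\nu$ on both sides. The error is negligible by the Cauchy–Schwarz inequality. The products $w_\nu G_\nu$ have order $2K$, so their $Q$-means equal their $P$-means. Since $\gamma^{2K}\le\delta$, the projections $\Pi_K$ can then be dropped. Up to negligible terms we obtain
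$$
\mathbb E_Qf\le\sum_\nu\mathbb E[\chi_\nu M_{\gamma^2}g_\nu]=\mathbb Ef_{\nu(V)}(Y/\gamma).
$$
Here $V=\gamma^2Y+\sigma Z$, with $\sigma=\sqrt{1-\gamma^4}$ and independent standard normal $Y,Z$.

Note that $V/\rho=Y/\gamma+(\sigma/\rho)Z$. If $\zeta_\nu$ is a subgradient of $f_\nu$ at $Y/\gamma$, convexity gives
$$f_{\nu(V)}(Y/\gamma)\le f(V/\rho)+\frac\sigma\rho\max_\nu\langle-\zeta_\nu,Z\rangle .$$
As $\sigma^2\le4\varepsilon/3$ and $\rho\ge\frac12$, the upper bound follows from (8).

*Lower bound.* We construct one low-order function that lies essentially below all the $f_\nu$. Let $z_\nu(\xi)$ be a basic dual solution for $f_\nu(\rho\xi)$, and write
$$\langle z_\nu(\xi),t_\nu(b)\rangle=a_\nu(\xi)+\langle\zeta_\nu(\xi),b\rangle .$$
This affine function of $b$ supports $f_\nu$ at $\rho\xi$. Thus $|\zeta_\nu|\le L$ and $|a_\nu(\xi)|\le B+2L|\xi|$. Put
$$\ell_\nu=M_\rho a_\nu+\langle M_\rho\zeta_\nu,\xi\rangle,\qquad
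\tilde\ell_\nu=\Pi_KM_\rho a_\nu+\langle\Pi_KM_\rho\zeta_\nu,\xi\rangle\in\mathcal A_{K+1}.$$
By Lemma 4.1, $f_\nu\ge\tilde\ell_\nu-e_\nu^-$ with $\mathbb E_Qe_\nu^-$ negligible.

The norm $\|\ell_\nu-\tilde\ell_\nu\|_2$ is negligible as well. Indeed, ANOVA terms of order above $K$ contain only Hermite degrees $l>K$, and $\sqrt{l+1}\,\rho^l\le\delta$ for these $l$. Moreover $\|\xi_jg\|_2^2\le4\sum_l(l+1)\|g^{(l)}\|_2^2$, where $g^{(l)}$ is the Hermite component of degree $l$.

Now put $\gamma=\sqrt\rho$. Let $\xi,Y,V$ be a Markov chain of standard normal vectors with transition operator $M_\gamma$. Then $\mathbb E[Y\mid\xi,V]=\gamma(\xi+V)/(1+\gamma^2)$. Hence the vector
$$b=(\gamma+\gamma^{-1})Y-V$$
satisfies $\mathbb E[b\mid\xi,V]=\xi$. By the Markov property,
$$
\ell_\nu(\xi)=\mathbb E[a_\nu(V)+\langle\zeta_\nu(V),b\rangle\mid\xi]=M_\gamma\psi_\nu(\xi),
\qquad\psi_\nu(Y)=\mathbb E[a_\nu(V)+\langle\zeta_\nu(V),b\rangle\mid Y].
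$$
Write $Y=\gamma V+\sqrt\varepsilon Z$, with $Z$ standard normal and independent of $V$. Then $b=\rho V+\sigma Z$, where now $\sigma=(\gamma+\gamma^{-1})\sqrt\varepsilon\le3\sqrt{\varepsilon/2}$. It follows that
$$
\psi_\nu(Y)=\mathbb E[f_\nu(\rho V)+\sigma\langle\zeta_\nu(V),Z\rangle\mid Y]
\ \ge\ \psi(Y):=\mathbb E\big[f(\rho V)+\sigma\min_{\nu'}\langle\zeta_{\nu'}(V),Z\rangle\mid Y\big].
$$

Apply Theorem 3.3 to $\psi_\nu-\psi\ge0$, whose $L_4$-norm is at most $CB$. It shows that $\tilde\ell_\nu-\Pi_KM_\gamma\psi$ differs from a nonnegative function by an element $r_\nu\in\mathcal A_{K+1}$ of negligible $L_2$-norm. Therefore
$$f\ge\Pi_KM_\gamma\psi-\sum_\nu(|r_\nu|+e_\nu^-).$$
Integration against $Q$ gives $\mathbb E_Qf\ge\mathbb E\psi$ up to negligible terms. By (8), $\mathbb E\psi\ge\mathbb Ef(\rho\xi)-3L\sqrt{\varepsilon\log N}$. ∎

## 6 QMC error estimates

We combine these results. For a set $\Xi\subseteq\mathbb R^d$, let $\Xi^\theta$ be its open Euclidean $\theta$-neighborhood.

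**Theorem 6.1.** *Assume (A1). Let $P_n$ be formed as in Section 2 from Sobol' or lattice points, with $\kappa$ as in Proposition 2.1 for accuracy $\eta/C$, and let*
$$\log n\ge C\varepsilon^{-4}\log^{10}\frac{N\bar md}{\varepsilon\eta}.$$
*Then the following statements hold simultaneously.*

*(a) For every program (1) with at most $\bar m$ columns that satisfies (A2), and every $x\in X$,*
$$F_\rho(x)-\eta L(x)\le\mathbb E_{P_n}f(x,\cdot)\le F_{1/\rho}(x)+\eta L(x).$$

*(b) Under (A3), estimate (7) holds with $P_n$ in place of $Q$ for every $f$ satisfying (A4).*

*(c) Under (A3), let $\Xi=\bigcup_{\nu\le N}\{\xi:W_\nu y=t_\nu(\xi)\text{ for some }y\ge0\}$, with arbitrary matrices $W_\nu$ of at most $\bar m$ columns and arbitrary affine $t_\nu$. Then for all $\theta>0$*
$$P_n(\Xi)\le P(\rho\xi\in\Xi^\theta)+\Gamma',\qquad P(\xi/\rho\in\Xi)\le P_n(\Xi^\theta)+\Gamma',$$
*where $\Gamma'=\theta^{-1}\big(8\sqrt{\varepsilon\log(N+1)}+2\eta\big)$.*

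*Proof.* Take the least $k$ admitted by Theorems 4.2 and 5.1 for accuracy $\eta/2$, with $N+1$ programs and $C(\bar m+d)$ columns. By (2), the hypothesis of Proposition 2.1 holds once $\log n\ge Ck\log(kd/\eta)$. This follows from the assumption on $n$.

A convex or concave function bounded in absolute value by $B$ on a ball of radius $2r$ is $2B/r$-Lipschitz on the concentric ball of radius $r$. Applied to both arguments of $\phi_x$, this shows that $f(x,\cdot)$ satisfies (3) with constant $CL(x)$. A function satisfying (A4) satisfies (3) with constant $L$. Proposition 2.1 and the two theorems now give (a) and (b).

For (c) we use the construction of Ben-Tal and Nemirovski [3]. It provides a sublinear function $\|\cdot\|$ with $|v|/2\le\|v\|\le|v|$, whose epigraph is the projection of a polyhedral cone described by $O(d)$ variables and inequalities. Put
$$f(\xi)=\min\Big\{1,\ \frac2\theta\inf_{\xi'\in\Xi}\|\xi-\xi'\|\Big\}.$$
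After empty members of the union are discarded, $f$ satisfies (A4) with at most $N+1$ programs, $C(\bar m+d)$ columns and $L=2/\theta$. Since $1_\Xi\le1-f\le1_{\Xi^\theta}$, both inequalities follow from (b). ∎

**Remark 6.2 (optimal values).** Let $v_\alpha=\inf_XF_\alpha$, let $v(P_n)$ be the optimal value of the scenario program, and let $L=\sup_XL(x)$. Part (a) gives
$$v_\rho-\eta L\le v(P_n)\le v_{1/\rho}+\eta L .$$
The set $X$ is arbitrary and may contain integrality constraints. Taking $Q=P$ and $\eta\to0$ in Theorem 4.2 shows that the true value $v_1$ also lies in $[v_\rho,v_{1/\rho}]$.

If the costs $q$ are fixed, then $\alpha\mapsto F_\alpha(x)$ is convex and nondecreasing for $\alpha>0$. Hence
$$|\mathbb E_{P_n}f(x,\cdot)-F_1(x)|\le2\varepsilon\,\big(F_2(x)-F_1(x)\big)+\eta L(x).$$
The main term is a fraction $2\varepsilon$ of the cost of doubling the random deviations. In the other term, $\eta$ can be made as small as any fixed inverse power of $\bar md$ while $n$ stays quasi-polynomial.

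**Remark 6.3 (risk, dominance and chance constraints).** If $f$ satisfies (A4), so does $(f-\lambda)_+$ for each $\lambda\in\mathbb R$, with two more columns. Part (b) therefore controls the expected excess uniformly in $\lambda$. This is the quantity that defines conditional value-at-risk and second-order dominance constraints.

Part (c) needs no recourse assumption. It applies, for instance, to the sublevel sets of discontinuous mixed-integer value functions with fixed costs and $N$ integer choices. Taking $\varepsilon$ of order $\theta^4/\log(N+1)$ and $\eta$ of order $\theta^2$ makes $\Gamma'\le\theta$.

## 7 Necessity of the parameters

In the first two examples $P$ is uniform on $\{-1,1\}^d$, the measure $Q$ is uniform on a subset $\mathcal C$, and $f$ is the $\ell_1$-distance to $\operatorname{conv}\mathcal C$. Then $\mathbb E_Qf=0$ and the growth constant is at most $2d$. For $\xi\in\{-1,1\}^d$,
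$$
f(\rho\xi)\ge\rho d-\max_{a\in\mathcal C}\langle\xi,a\rangle . \tag{9}
$$

**Example 7.1 (number of columns).** Suppose $|\mathcal C|\le e^{d/32}$. By (9),
$$\mathbb Ef(\xi/2)\ge d/2-\sqrt{2d\log|\mathcal C|}\ge d/4 .$$
Thus no set of this size serves all convex Lipschitz integrands.

The function $f$ is the value of a linear program with $\bar m=|\mathcal C|+2d$ columns. By the Gilbert–Varshamov bound, $\mathcal C$ can be a linear code with dual distance at least $d/C$, and then $Q$ is $k$-wise independent for all $k<d/C$. Hence Theorem 4.2 requires $k\ge(\log\bar m)/C$ already for $\varepsilon=\frac12$ and $\eta=\frac1{10}$.

**Example 7.2 (accuracy).** Let $d=\lfloor1/\varepsilon\rfloor$, and let $\mathcal C$ consist of the vectors with an even number of negative entries. Then $Q$ is $(d-1)$-wise independent. A unit flow through the graph of partial parities describes $\operatorname{conv}\mathcal C$ with $O(d)$ columns. By (9), $f(\rho\xi)\ge2-\varepsilon d\ge1$ for $\xi\notin\mathcal C$, so $\mathbb Ef(\rho\xi)\ge\frac12$. For $\eta=\varepsilon/5$, Theorem 4.2 therefore requires $k\ge\lfloor1/\varepsilon\rfloor$, although $\bar m=O(1/\varepsilon)$.

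**Example 7.3 (integer variables).** Assume (A3). Take any digital net in base $2$ with $2^p$ points in dimension $d\ge1000p$, possibly digitally shifted or scrambled. The first digit $s_j(\nu)$ of the $j$th coordinate of the point with index $\nu\in\{0,1\}^p$ is an affine function of $\nu$ over $\mathbb F_2$.

For binary $a,b$, the inequalities $|a-b|\le s\le\min(a+b,2-a-b)$ force $s=a\oplus b$. So $p$ binary and $O(dp)$ continuous variables suffice to model
$$
f(\xi)=\min_\nu\sum_{j=1}^d\max\{0,\ -\xi_j-B(1-s_j(\nu)),\ \xi_j-Bs_j(\nu)\}.
$$
Condition (A4) holds with $N=2^p$ and $L=\sqrt d$. If $B\ge\max_{i,j}|\xi_j^i|$, then $f$ vanishes at every scenario. On the other hand, Gaussian concentration gives
$$\mathbb Ef(\rho\xi)\ge\rho\big(d/\sqrt{2\pi}-\sqrt{2dp}\big)>d/6,$$
whereas $\Gamma<d/10$. Thus the conclusion of Theorem 6.1(b) fails for every $\varepsilon$ and $\eta$, and more than $2^p$ points are needed.

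## 8 Conclusions

* For linear two-stage programs satisfying (A1) and (A2), uniformity of the projections of polylogarithmic dimension is enough for a deterministic QMC guarantee, up to a small rescaling of the deviations.
* For normal data the guarantee extends to mixed-integer recourse satisfying (A4), to expected excesses and, with a safety margin, to chance constraints. Continuous recourse variables enter $\log n$ through the logarithm of their number. Binary variables enter through their number, and for binary digital nets this cannot be avoided.
* The upper and lower bounds agree only up to polynomial factors. The optimal exponents remain open, as does Theorem 5.1 for non-normal marginals.
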